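\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\smallskip}

\begin{document}

\title{Classical-Quantum Arbitrarily Varying Wiretap Channel:
A Short Proof of the Secrecy Capacity Formula by Tournament Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Cai, Deppe, and N\"otzel determined the deterministic secrecy capacity
of an arbitrarily varying classical-quantum wiretap channel with finitely many
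inputs and states, finite-dimensional outputs, and a non-symmetrizable legal
channel. They showed that it is attained by two-part code words of which both
parts are secure. We give a short, self-contained proof of this theorem.
The proof analyzes a single random code and quotes no coding theorem.
Its main tool extends sequential quantum decoding from ordered lists of code
words to arbitrary tournaments.
\end{abstract}

\tableofcontents

\section{Introduction}

A message sent over a quantum channel may face two opponents. A jammer, who
knows the code, selects the state of the channel anew for every letter. An
eavesdropper receives a second output of the channel. The legal receiver should
recover the message, and the eavesdropper should learn nothing about it,
whatever the jammer does. We consider classical inputs and quantum outputs.

Channels with a jammer, or arbitrarily varying channels, go back to \cite{BBT}.
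By \cite{Ahl78}, their deterministic capacity equals their randomness assisted
capacity unless it vanishes. By \cite{Eri} and \cite{CN}, it vanishes exactly
for symmetrizable channels. These results were carried over to
classical-quantum channels in \cite{AB}; other treatments are given in
\cite{BBJN} and \cite{DWH}.

Channels with an eavesdropper go back to \cite{Wyn}. For quantum outputs their
secrecy capacity was found in \cite{Dev} and \cite{CWY}. For classical channels
with both opponents, capacity formulas were proved in \cite{WNB} and
\cite{NWB}. Maximal error and semantic security for that model are studied in
\cite{BCCG}.

Boche, Cai, Deppe, and N\"otzel treated classical-quantum channels with both
opponents in three papers. They proved a dichotomy in \cite{BCDN1} and found the
randomness assisted secrecy capacity in \cite{BCDN2}. The resulting
deterministic codes begin with a public part, which tells the receiver which
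code is used in the second part. The main result of the third paper,
\cite[Theorem 3.5]{BCDN3}, is that for a non-symmetrizable legal channel the
same capacity is attained when both parts must be secure. This requirement is
called the strong code concept.

Their proof, the only one known to us, has several layers. It combines the
theorem of \cite{CN} with a covering lemma to obtain a capacity formula for an
auxiliary model with a classical legal output. It uses the compound coding
theorem of \cite{BCDN2} to build such an auxiliary channel with positive secrecy
capacity. It then sends over this channel the index of a randomness assisted
code whose randomness has been reduced as in \cite{BCDN1}. The reason given for
this route is that the decoder of \cite{CN} does not transfer easily to quantum
outputs. The recent survey \cite[Section 2.4]{CDS} still records this obstacle.

In this work we avoid these layers by constructing a suitable quantum decoder.
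As in \cite{CN}, the receiver tests which code words are plausible and settles
conflicts between them by pairwise comparisons. The comparisons come from
non-symmetrizability by a separating hyperplane (Lemma \ref{compare}). They need
not be transitive, and the tests need not commute. Nevertheless, one system of
linear equations turns them into a measurement (Lemma \ref{decoder}). We have
not seen this lemma elsewhere. With it, a single random code is reliable and
secure at every positive rate below the capacity, and two such codes in a row
satisfy the strong code concept. From outside we use only the textbook facts
listed at the end of Section \ref{defs}.

Several ideas are borrowed, although we prove what we need of them. Averaging
over permutations, and sampling a small set of them, are Ahlswede's techniques
\cite{Ahl86}, \cite{Ahl78}. Informationally complete measurements were used to
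preserve non-symmetrizability in \cite{AB}. Leaving a few letters without
pre-coding, for the same purpose, is due to \cite{NWB}. All of these also occur
in \cite{BCDN3}. Further sources are named where they are used.

\medskip
The paper has the following plan.

Section \ref{defs} fixes the model and the code concepts.

Section \ref{tools} contains four lemmas, Section \ref{onepart} constructs the
code, and Section \ref{main} deduces the capacity formula.

Section \ref{notes} comments on the codes obtained.

\section{Basic Definitions and Code Concepts}\label{defs}

All alphabets and state sets are finite, and all Hilbert spaces are
finite-dimensional. Logarithms are natural. We write $P(\A)$ for the set of
distributions on $\A$ and $\mathcal{S}(H)$ for the set of density operators on
$H$. The operator, Hilbert--Schmidt, and trace norms are $\|\cdot\|$,
$\|\cdot\|_2$, and $\|\cdot\|_1$. A measurement is a finite family of
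positive-semidefinite operators with sum $\id$, and projections are orthogonal.
With $S$ the von Neumann entropy, the Holevo quantity of an ensemble is
\[
\chi(p;\{\rho_x\}):=S\Bigl(\sum_x p(x)\rho_x\Bigr)-\sum_x p(x)S(\rho_x).
\]
It is additive on products of independent ensembles, and it is at most the
logarithm of the number of labels $x$.

\begin{definition}
An \emph{arbitrarily varying classical-quantum wiretap channel} is a family
$\{(W_t,V_t):t\in\theta\}$ of maps $W_t:\A\to\mathcal{S}(H)$, leading to the
legal receiver, and $V_t:\A\to\mathcal{S}(H')$, leading to the eavesdropper.
We put $W_{t^n}(a^n):=\bigotimes_i W_{t_i}(a_i)$, extend this map linearly to
$P(\A^n)$, and do the same for $V$. For $q\in P(\theta)$ we put
$W_q:=\sum_t q(t)W_t$.

The legal channel $\{W_t:t\in\theta\}$ is \emph{symmetrizable} if there are
distributions $\tau(\cdot|a)\in P(\theta)$, $a\in\A$, for which all the operators
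\[
\Delta^\tau_{aa'}:=\sum_t\tau(t|a')W_t(a)-\sum_t\tau(t|a)W_t(a'),
\qquad a,a'\in\A,
\]
vanish.
\end{definition}

\begin{definition}\label{code}
An $(n,J)$ \emph{(deterministic) code} consists of a stochastic encoder
$E(\cdot|j)\in P(\A^n)$, $j=1,\dots,J$, and a measurement $\{D_j\}_{j=1}^J$ on
$H^{\otimes n}$. Its \emph{error} and its \emph{leakage} are
\[
\max_{t^n}\frac1J\sum_j\Bigl(1-\tr\bigl(W_{t^n}(E(\cdot|j))D_j\bigr)\Bigr)
\quad\text{and}\quad
\max_{t^n}\chi\bigl(R_{uni};\{V_{t^n}(E(\cdot|j))\}_j\bigr),
\]
where $R_{uni}$ is the uniform distribution on the messages. The \emph{secrecy
capacity} $C_s$ is the supremum of $\liminf_n\frac1n\log J_n$ over all sequences
of $(n,J_n)$ codes whose error and leakage tend to zero.
\end{definition}

The next definition spells out the strong code concept. It is the requirement
verified in step v) of the proof of \cite[Theorem 3.5]{BCDN3}.

\begin{definition}\label{strong}
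A \emph{two-part code} of length $n$ consists of an $(n',I)$ code
$(\tilde E,\{\tilde D_i\})$ for an index $i$ and, for each $i$, an $(n-n',J)$
code $(E^i,\{D^i_j\})$ for the message $j$. Its error and leakage are those of
the $(n,IJ)$ code
\[
E(\cdot|i,j):=\tilde E(\cdot|i)\times E^i(\cdot|j),\qquad
D_{i,j}:=\tilde D_i\otimes D^i_j .
\]
Thus index and message must be decoded jointly and kept secret jointly. We
denote by $C_s^{\mathrm{strong}}$ the supremum of $\liminf_n\frac1n\log J_n$
over all sequences of two-part codes whose error and leakage tend to zero.
\end{definition}

A \emph{pre-coding} of length $k$ consists of a finite set $\mathbf U$, a
distribution $p_U\in P(\mathbf U)$, and a map $N:\mathbf U\to P(\A^k)$. It
produces the families of states
$B_q^{\otimes k}:=\{W_q^{\otimes k}(N(u))\}_u$ and
$Z_{t^k}:=\{V_{t^k}(N(u))\}_u$. We put
\begin{equation}\label{Fk}
F_k:=\sup_{\mathbf U,p_U,N}\Bigl(\min_{q\in P(\theta)}\chi(p_U;B_q^{\otimes k})
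-\max_{t^k\in\theta^k}\chi(p_U;Z_{t^k})\Bigr),
\end{equation}
so that $0\le F_k\le k\log|\A|$. This is the optimization over Markov chains
$U\to A^k\to\{B_q^{\otimes k},Z_{t^k}\}$ in \cite{BCDN2} and \cite{BCDN3}.
Whether the supremum is attained plays no role.

\medskip
We use the following textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoe}. If $Y_1,\dots,Y_\ell\in[-b,b]$
are independent with means at least $\kappa>0$, then
$\Pr(\sum_iY_i\le0)\le e^{-\ell\kappa^2/(2b^2)}$.
\item \emph{Golden--Thompson inequality} \cite{Bha}. For Hermitian $X$ and $Y$,
$\tr e^{X+Y}\le\tr(e^Xe^Y)$.
\item \emph{Types} \cite{CK}. The sequences in $\theta^h$ have at most
$(h+1)^{|\theta|}$ types (empirical distributions). Those of type $q$ have total
probability at least $(h+1)^{-|\theta|}$ under $q^h$.
\item \emph{Fannes' inequality} \cite{NC}. For states in dimension $d$ with
$\|\rho-\sigma\|_1\le\epsilon\le1/e$, we have
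$|S(\rho)-S(\sigma)|\le\epsilon\log(d/\epsilon)$.
\item \emph{Holevo's bound with Fano's inequality} \cite{NC}. If a measurement
identifies $J$ equiprobable states with average error at most $\epsilon$, their
Holevo quantity is at least $(1-\epsilon)\log J-\log2$.
\end{itemize}

\section{Secrecy Capacity under the Strong Code Concept}

\subsection{Tournament Decoding and Auxiliary Lemmas}\label{tools}

A \emph{tournament} on $\{1,\dots,M\}$ is an irreflexive relation $\to$ such
that for $m\ne m'$ exactly one of $m'\to m$ and $m\to m'$ holds. We read
$m'\to m$ as ``$m'$ beats $m$''. The first lemma gives a decoder in which a
candidate is disturbed only by those that beat it.

\begin{lemma}[Tournament Decoder]\label{decoder}
For any projections $T_1,\dots,T_M$ on a Hilbert space and any tournament on
$\{1,\dots,M\}$ there is a measurement $\{D_m\}$ such that, for every $m$ and
every state $\rho$,
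\[
1-\tr(\rho D_m)\le2\tr\bigl(\rho(\id-T_m)\bigr)
+2\Bigl(\sum_{m':\,m'\to m}\tr(T_{m'}T_m\rho T_m)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Given a vector $\psi$, consider the linear system
\begin{equation}\label{system}
\phi_m=T_m\Bigl(\psi-\sum_{m':\,m'\to m}\phi_{m'}\Bigr),\qquad m=1,\dots,M.
\end{equation}
Any solution has $T_m\phi_m=\phi_m$, and therefore
\[
\|\phi_m\|^2+\sum_{m':\,m'\to m}\langle\phi_m,\phi_{m'}\rangle
=\langle\phi_m,\psi\rangle .
\]
Sum over $m$ and take twice the real part. Every unordered pair $\{m,m'\}$
occurs exactly once, so with $\phi:=\sum_m\phi_m$ we get
$\sum_m\|\phi_m\|^2+\|\phi\|^2=2\operatorname{Re}\langle\phi,\psi\rangle$.
Equivalently,
\begin{equation}\label{pyth}
\sum_m\|\phi_m\|^2+\|\psi-\phi\|^2=\|\psi\|^2 .
\end{equation}
In particular, for $\psi=0$ the square system (\ref{system}) has only the zero
solution. Hence it has a unique solution $\phi_m=\Phi_m\psi$ for every $\psi$,
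with $\Phi_m$ linear. By (\ref{pyth}), $\sum_m\Phi_m^*\Phi_m\le\id$, so there is
a measurement with $D_m\ge\Phi_m^*\Phi_m$ for all $m$.

From $(\id-\Phi_m)^*(\id-\Phi_m)\ge0$, the system (\ref{system}), and
$\Phi_{m'}=T_{m'}\Phi_{m'}$ we obtain
\begin{align*}
1-\tr(\rho D_m)&\le2\operatorname{Re}\tr\bigl(\rho(\id-\Phi_m)\bigr)\\
&=2\tr\bigl(\rho(\id-T_m)\bigr)+2\operatorname{Re}\sum_{m':\,m'\to m}
\tr\bigl((T_{m'}T_m\sqrt\rho)^*\,\Phi_{m'}\sqrt\rho\bigr).
\end{align*}
Since $\sum_{m'}\|\Phi_{m'}\sqrt\rho\|_2^2\le1$, the Cauchy--Schwarz inequality
gives the claim.
\end{proof}

If $m'\to m$ means $m'<m$, then $\Phi_m=T_m(\id-T_{m-1})\cdots(\id-T_1)$. This
is sequential decoding, cf.\ \cite{LGM} and \cite{Sen}. For an analysis of that
case by Pythagoras' theorem and the Cauchy--Schwarz inequality, see \cite{KMW}.

The second lemma supplies the tournament. It is the only place where
non-symmetrizability enters.

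\begin{lemma}[Pairwise Comparison]\label{compare}
Let $\{W_t:t\in\theta\}$ be non-symmetrizable. There is a $c_0>0$ such that for
every $\ell$ there are a measurement $\{Q_y\}$ on $H^{\otimes\ell}$ and real
numbers $f(a,a',y)=-f(a',a,y)$, $a,a'\in\A^\ell$, for which the probabilities
\[
b_{t^\ell}(a,a'):=\sum_{y:\,f(a,a',y)\le0}\tr\bigl(W_{t^\ell}(a)Q_y\bigr)
\]
satisfy
\[
\frac1{|\A|^\ell}\sum_{a\in\A^\ell}b_{t^\ell}(a,a')\le e^{-c_0\ell}
\qquad\text{for all }a'\in\A^\ell,\ t^\ell\in\theta^\ell .
\]
\end{lemma}

\begin{proof}
We begin with single letters. The arrays $\Delta^\tau=(\Delta^\tau_{aa'})$ form
a compact convex set that does not contain $0$. Let $\Gamma$ be its element of
least Hilbert--Schmidt norm. Its entries are Hermitian,
$\Gamma_{a'a}=-\Gamma_{aa'}$, and for every $\tau$
\[
0<\sum_{a,a'}\tr(\Gamma_{aa'}\Delta^\tau_{aa'})
=2\sum_{a'}\sum_t\tau(t|a')\sum_a\tr\bigl(\Gamma_{aa'}W_t(a)\bigr).
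\]
Put $\mu(a'):=\min_t\frac1{|\A|}\sum_a\tr(\Gamma_{aa'}W_t(a))$. Concentrating
each $\tau(\cdot|a')$ on a minimizing $t$ shows that
$\kappa:=\frac1{|\A|}\sum_{a'}\mu(a')$ is positive.

Let $\{Q_y\}$ be a measurement on $H$ which is also a basis of the real space of
Hermitian operators. (Take a basis of positive-semidefinite operators. Its sum
$\Sigma$ is invertible; multiply each element by $\Sigma^{-1/2}$ on both sides.)
Define $f$ by
\[
\sum_yf(a,a',y)Q_y=\Gamma_{aa'}+\bigl(\mu(a)-\mu(a')\bigr)\id .
\]
Then $f$ is antisymmetric in $a,a'$, and for all $a'$ and $t$
\[
\frac1{|\A|}\sum_{a,y}\tr\bigl(W_t(a)Q_y\bigr)f(a,a',y)
\ge\mu(a')+\kappa-\mu(a')=\kappa .
\]

For words, take $Q_y:=\bigotimes_iQ_{y_i}$ and
$f(a,a',y):=\sum_if(a_i,a_i',y_i)$. Fix $a'$ and $t^\ell$, let $a$ be uniform,
and let $y$ be the outcome of measuring $W_{t^\ell}(a)$. The $\ell$ summands are
independent and bounded, with means at least $\kappa$. Hoeffding's inequality
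completes the proof.
\end{proof}

The third lemma collects the standard typical subspace estimates, cf.\
\cite{Hol} and \cite{SW}. Part (c) is a covering lemma in expectation. Covering
as a route to secrecy is the method of \cite{Dev} and \cite{CWY}.

\begin{lemma}[Packing and Covering]\label{typical}
Let $X=(X_i)$ consist of at most $n$ independent, finitely valued random
variables. Let $\rho_x=\bigotimes_i\rho^i_{x_i}$ be states whose factors have
dimension at most $d$. Put $\bar\rho:=\E\rho_X$, let $\chi$ be the Holevo
quantity of this ensemble, and for $0<\delta<1$ put
$\eta:=e^{-n\delta^2/(16d)}$. There are operators $K_x$ with
\begin{itemize}
\item[(a)] $\E\|(\id-K_X)\sqrt{\rho_X}\|_2^2\le4\eta$,
\item[(b)] $\E K_XK_X^*\le e^{-\chi+2n\delta}\,\id$.
\end{itemize}
Moreover, independent copies $X^{(1)},\dots,X^{(L)}$ of $X$ satisfy
\begin{itemize}
\item[(c)] $\E\bigl\|\frac1L\sum_l\rho_{X^{(l)}}-\bar\rho\bigr\|_1
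\le4\sqrt\eta+\sqrt{e^{\chi+2n\delta}/L}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $S_0:=S(\bar\rho)$ and $S_1:=\E S(\rho_X)$, so that $\chi=S_0-S_1$. Let
$\Pi$ be the spectral projection of $\bar\rho$ for the interval
$[e^{-S_0-n\delta},e^{-S_0+n\delta}]$, and let $\Pi_x$ be that of $\rho_x$ for
$[e^{-S_1-n\delta},e^{-S_1+n\delta}]$. Put $K_x:=\Pi\,\Pi_x$.

(a) Given $X$, draw independently for each $i$ a vector from an eigenbasis of
$\rho^i_{X_i}$, with probability equal to its eigenvalue $\lambda_i$. The
variables $Y_i:=-\log\lambda_i\ge0$ are independent, with $\sum_i\E Y_i=S_1$ and
$\E e^{Y_i}\le d$. For $|s|\le\frac12$,
\[
e^{sY_i}\le1+sY_i+\tfrac12s^2Y_i^2e^{Y_i/2}\le1+sY_i+4s^2e^{Y_i},
\]
whence $\E e^{s(Y_i-\E Y_i)}\le e^{4ds^2}$. Markov's inequality with
$s=\pm\delta/(8d)$ gives
\[
\E\tr\bigl(\rho_X(\id-\Pi_X)\bigr)
=\Pr\Bigl(\Bigl|\sum_iY_i-S_1\Bigr|>n\delta\Bigr)\le2\eta .
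\]
The same argument for the product state $\bar\rho$ gives
$\tr(\bar\rho(\id-\Pi))\le2\eta$. Now (a) follows, because the two terms of
$\id-K_x=(\id-\Pi)+\Pi(\id-\Pi_x)$ have orthogonal ranges.

(b) From $\Pi_x\le e^{S_1+n\delta}\rho_x$ we get
$\E K_XK_X^*\le e^{S_1+n\delta}\,\Pi\bar\rho\Pi\le e^{-\chi+2n\delta}\id$.

(c) By (a) and the Cauchy--Schwarz inequality,
$\E\|\rho_X-K_X\rho_X\|_1\le2\sqrt\eta$. So the left side of (c) is at most
$4\sqrt\eta+\E\|\Omega\|_1$, where
\[
\Omega:=\frac1L\sum_l\bigl(K_{X^{(l)}}\rho_{X^{(l)}}-\E K_X\rho_X\bigr).
\]
The rank of $\Omega$ is at most $\tr\Pi\le e^{S_0+n\delta}$. Its summands are
independent and centered, so
$\E\|\Omega\|_2^2\le\frac1L\E\|\Pi_X\rho_X\|_2^2\le e^{-S_1+n\delta}/L$.
Finally, $\|\Omega\|_1^2\le\operatorname{rank}(\Omega)\|\Omega\|_2^2$.
\end{proof}

The last lemma is a crude form of the operator Chernoff bound of \cite{AW}, with
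the proof given there. We use it once for operators and otherwise with $d=1$.

\begin{lemma}[Chernoff Bound]\label{chernoff}
Let $\xi_1,\dots,\xi_M$ be random operators in dimension $d$ with
$0\le\xi_i\le\id$ and $\E(\xi_i\mid\xi_1,\dots,\xi_{i-1})\le\mu\,\id$ for a
constant $\mu$. Then for $z>0$
\[
\Pr\Bigl(\Bigl\|\sum_i\xi_i\Bigr\|>2M\mu+z\Bigr)\le de^{-z}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_i:=\xi_1+\dots+\xi_i$. The Golden--Thompson inequality and
$e^{\xi_i}\le\id+2\xi_i$ give
$\E\tr e^{\Sigma_i}\le(1+2\mu)\,\E\tr e^{\Sigma_{i-1}}$. Hence
$\E e^{\|\Sigma_M\|}\le de^{2M\mu}$, and Markov's inequality applies.
\end{proof}

\subsection{A Secure Code Without Common Randomness}\label{onepart}

We now construct the code that will serve for each of the two parts.

\begin{theorem}\label{direct}
Let $\{W_t:t\in\theta\}$ be non-symmetrizable, and let $0<R<F_k/k$ for some $k$.
There is a $c>0$ with the following property. For all sufficiently large $n$ and
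all integers $1\le J\le e^{nR}$ there are an $(n,J)$ code and states
$\Theta_{t^n}$ such that, for every message $j$ and every $t^n\in\theta^n$,
\begin{align}
1-\tr\bigl(W_{t^n}(E(\cdot|j))D_j\bigr)&\le e^{-cn},\label{reliable}\\
\bigl\|V_{t^n}(E(\cdot|j))-\Theta_{t^n}\bigr\|_1&\le e^{-cn}.\label{secure}
\end{align}
The error and the leakage of these codes tend to zero.
\end{theorem}

\begin{proof}
Choose a pre-coding of length $k$ and a number $0<\delta<1$ such that
\[
R<(1-\delta)\frac{\chi_B-\chi_Z}{k}-\delta\log|\A|-8\delta ,
\]
where $\chi_B$ and $\chi_Z$ denote the minimum and the maximum in (\ref{Fk}).
A code word will have a head of $h:=kr$ letters, where
$r:=\lfloor(1-\delta)n/k\rfloor$, and a tail of $\ell:=n-h\ge\delta n$ letters.
Put
\[
G:=\lceil e^{n\delta}\rceil,\qquad
L:=\bigl\lceil|\A|^\ell e^{r\chi_Z+3n\delta}\bigr\rceil,\qquad M:=JGL .
\]
By the choice of $\delta$, for large $n$ we have
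\begin{equation}\label{size}
M\le e^{r\chi_B-4n\delta}.
\end{equation}

We call a quantity \emph{negligible} if it decays exponentially in $n$,
uniformly in $J$, $j$, and $t^n$. Lemma \ref{typical} is used with
$d:=\max(\dim H,\dim H')^k$, so that $\eta$ is negligible. Lemma \ref{chernoff}
is always used with $z:=n^2$.

\step{i) Tests for the Heads}

For $u\in\mathbf U^r$ put $N(u):=N(u_1)\times\dots\times N(u_r)\in P(\A^h)$. In
this step $u$ is drawn from $p_U^r$. For each type $q$ of sequences in
$\theta^h$, the states $\rho_{q,u}:=W_q^{\otimes h}(N(u))$ form a product
ensemble with Holevo quantity at least $r\chi_B$. Let $K_{q,u}$ be the operators
of Lemma \ref{typical} for this ensemble. We define $T_u$ as the spectral
projection of $\sum_qK_{q,u}K_{q,u}^*$ for $[e^{-n\delta},\infty)$. (For similar
ways of merging tests, cf.\ \cite{HLM} and \cite{AJW}.)

There are at most $\nu:=(n+1)^{|\theta|}$ types. By Lemma \ref{typical}(b) and
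(\ref{size}), for large $n$,
\begin{equation}\label{rare}
\E T_u\le e^{n\delta}\sum_q\E K_{q,u}K_{q,u}^*
\le\nu e^{-r\chi_B+3n\delta}\,\id\le\frac1M\,\id .
\end{equation}
The definition of $T_u$ also gives $\|(\id-T_u)K_{q,u}\|\le e^{-n\delta/2}$, and
hence
\[
\|(\id-T_u)\sqrt{\rho_{q,u}}\|_2
\le e^{-n\delta/2}+\|(\id-K_{q,u})\sqrt{\rho_{q,u}}\|_2 .
\]
Squaring and using Lemma \ref{typical}(a), we get
$\E\tr(\rho_{q,u}(\id-T_u))\le2e^{-n\delta}+8\eta$.

A permutation $\pi$ of the $h$ positions acts on sequences, on distributions,
and by unitary conjugation on operators. These actions satisfy
$\pi(W_s(P))=W_{\pi(s)}(\pi(P))$. Let $s\in\theta^h$ have type $q$, and let
$\pi$ be uniform and independent of $u$. Then $\pi^{-1}(s)$ is uniform on the
sequences of type $q$, so its distribution is pointwise at most $\nu q^h$.
Since $W_q^{\otimes h}=\sum_{t^h}q^h(t^h)W_{t^h}$, it follows that for every
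$s\in\theta^h$
\begin{equation}\label{accept}
\E\tr\Bigl(W_s\bigl(\pi(N(u))\bigr)\bigl(\id-\pi(T_u)\bigr)\Bigr)
\le\nu\,(2e^{-n\delta}+8\eta)=:\epsilon_1 .
\end{equation}
The number $\epsilon_1$ is negligible.

\step{ii) Construction of the Code}

We index code words by the $M$ triples $m=(j,g,l)$ with $1\le j\le J$,
$1\le g\le G$, $1\le l\le L$, in lexicographic order. Draw, all independently,
a uniform permutation $\pi_g$ for each $g$, and for each $m$ a word $u_m$ from
$p_U^r$ and a uniform tail $a_m\in\A^\ell$. Let $P_m\in P(\A^n)$ be the
distribution of a head drawn from $\pi_g(N(u_m))$ followed by the tail $a_m$.
Put
\[
E(\cdot|j):=\frac1{GL}\sum_{g,l}P_{(j,g,l)},\qquad T_m:=\pi_g(T_{u_m}).
\]

The receiver applies the measurement $\{Q_y\}$ of Lemma \ref{compare} to the
tail. Given the outcome $y$, let $m'\to m$ if $f(a_m,a_{m'},y)<0$, or if
$f(a_m,a_{m'},y)=0$ and $m'<m$. By antisymmetry this is a tournament. The
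receiver then applies to the head the measurement $\{D^y_m\}$ that Lemma
\ref{decoder} assigns to this tournament and the projections $T_m$. Thus
\[
D_j:=\sum_y\sum_{g,l}D^y_{(j,g,l)}\otimes Q_y .
\]

Given the permutations, the $T_m$ are independent, with means at most $\id/M$ by
(\ref{rare}). By Lemma \ref{chernoff},
\begin{equation}\label{list}
\Bigl\|\sum_mT_m\Bigr\|\le\Lambda:=n^2+2
\end{equation}
except with probability at most $(\dim H)^ne^{-n^2}$.

\step{iii) Reliability}

In this step and the next, fix $j$ and
$t^n=(s,s')\in\theta^h\times\theta^\ell$. Put $\rho_m:=W_s(\pi_g(N(u_m)))$ and
\[
\alpha_m:=\tr\bigl(\rho_m(\id-T_m)\bigr),\qquad
\beta_m^<:=\sum_{m'<m}\tr(T_{m'}T_m\rho_mT_m)\,b_{s'}(a_m,a_{m'}).
\]
Define $\beta^>_m$ in the same way with $m'>m$. On input $P_m$ the receiver
holds the product state $\rho_m\otimes W_{s'}(a_m)$, and $m'\to m$ occurs with
probability at most $b_{s'}(a_m,a_{m'})$. Write $\langle\cdot\rangle$ for the
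average over the $GL$ indices $m$ with first coordinate $j$. Lemma
\ref{decoder} and the concavity of the square root give
\begin{equation}\label{error}
1-\tr\bigl(W_{t^n}(E(\cdot|j))D_j\bigr)
\le2\langle\alpha\rangle+2\sqrt{\langle\beta^<\rangle+\langle\beta^>\rangle}.
\end{equation}

The $G$ variables $\frac1L\sum_l\alpha_{(j,g,l)}\in[0,1]$ are independent, with
means at most $\epsilon_1$ by (\ref{accept}). By Lemma \ref{chernoff},
\begin{equation}\label{alpha}
\langle\alpha\rangle\le2\epsilon_1+n^2/G
\end{equation}
except with probability at most $e^{-n^2}$.

Next, condition on any values of all $\pi_g$ and $u_m$ for which (\ref{list})
holds. The weights $\tr(T_{m'}T_m\rho_mT_m)$ are then fixed and non-negative,
and for each $m$ their sum over $m'$ is at most $\Lambda$. The tails are still
independent and uniform. The variable $\beta^<_m/\Lambda$ lies in $[0,1]$ and
depends only on the tails with index at most $m$. Given the tails with smaller
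index, its mean is at most $e^{-c_0\ell}$ by Lemma \ref{compare}. So Lemma
\ref{chernoff} applies to the $GL$ variables $\beta^<_{(j,g,l)}/\Lambda$ in
increasing order. Likewise it applies to the $\beta^>_{(j,g,l)}/\Lambda$ in
decreasing order. (Code words are also exposed one at a time in \cite{CN}.)
Hence
\begin{equation}\label{beta}
\max\bigl(\langle\beta^<\rangle,\langle\beta^>\rangle\bigr)
\le\Lambda\bigl(2e^{-c_0\ell}+n^2/(GL)\bigr)
\end{equation}
except with conditional probability at most $2e^{-n^2}$.

\step{iv) Security}

Given $\pi_g$, the states $V_{t^n}(P_{(j,g,l)})$, $l=1,\dots,L$, are independent
samples from the ensemble
\[
(u,a)\longmapsto\pi_g\bigl(V_{\pi_g^{-1}(s)}(N(u))\bigr)\otimes V_{s'}(a),
\]
with $u$ drawn from $p_U^r$ and $a$ uniform on $\A^\ell$. Its mean
$\Theta_{t^n,g}$ does not depend on $j$. Up to the order of the tensor factors,
it is a product of $r+\ell\le n$ independent ensembles. Its Holevo quantity is
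therefore at most $r\chi_Z+\ell\log|\A|$. By Lemma \ref{typical}(c) and the
choice of $L$, the variables
\[
\xi_g:=\frac12\Bigl\|\frac1L\sum_lV_{t^n}(P_{(j,g,l)})-\Theta_{t^n,g}\Bigr\|_1
\in[0,1]
\]
have means at most $\epsilon_2:=2\sqrt\eta+e^{-n\delta/2}$. They are
independent. Put $\Theta_{t^n}:=\frac1G\sum_g\Theta_{t^n,g}$. By the triangle
inequality and Lemma \ref{chernoff},
\begin{equation}\label{cover}
\bigl\|V_{t^n}(E(\cdot|j))-\Theta_{t^n}\bigr\|_1\le\frac2G\sum_g\xi_g
\le4\epsilon_2+2n^2/G
\end{equation}
except with probability at most $e^{-n^2}$.

\step{v) Choice of a Realization}

The probability that (\ref{list}) fails, or that one of (\ref{alpha}),
(\ref{beta}), (\ref{cover}) fails for some $j$ and $t^n$, is at most
\[
\bigl((\dim H)^n+4e^{nR}|\theta|^n\bigr)e^{-n^2}.
\]
For large $n$ this is less than $1$, so some realization satisfies all these
bounds. The right sides of (\ref{alpha}), (\ref{beta}), and (\ref{cover}) are
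negligible. Together with (\ref{error}), this proves (\ref{reliable}) and
(\ref{secure}).

By (\ref{secure}), the states $V_{t^n}(E(\cdot|j))$ and all their mixtures lie
within $e^{-cn}$ of $\Theta_{t^n}$. By Fannes' inequality the leakage is at most
$2ne^{-cn}(c+\log\dim H')$, which tends to zero.
\end{proof}

\subsection{The Capacity Formula With Both Parts Secure}\label{main}

We can now prove the main theorem of \cite{BCDN3}, including the existence of
the limit in it.

\begin{theorem}\label{capacity}
Let $\{(W_t,V_t):t\in\theta\}$ be an arbitrarily varying classical-quantum
wiretap channel with $\A$ and $\theta$ finite and with $H$ and $H'$
finite-dimensional. If $\{W_t:t\in\theta\}$ is not symmetrizable, then
\[
C_s^{\mathrm{strong}}=C_s=\lim_{n\to\infty}\frac1n\sup_{\mathbf U,p_U,N}
\Bigl(\min_{q\in P(\theta)}\chi(p_U;B_q^{\otimes n})
-\max_{t^n\in\theta^n}\chi(p_U;Z_{t^n})\Bigr).
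\]
If this value is positive, every smaller positive rate is achieved by two-part
codes whose first part has length $\lceil(\log n)^3\rceil$ and carries one of
$n^3$ indices.
\end{theorem}

\begin{proof}
Put $C:=\sup_kF_k/k$. Since $\limsup_nF_n/n\le C$, it suffices to show
\[
C\le C_s^{\mathrm{strong}}\le C_s\le\liminf_nF_n/n .
\]

\step{i) Converse}

A two-part code is an $(n,IJ)$ code, so $C_s^{\mathrm{strong}}\le C_s$. Consider
an $(n,J)$ code with error $\epsilon$ and leakage $\zeta$. Its encoder, with the
uniform distribution on the messages, is a pre-coding of length $n$. Every
$W_q^{\otimes n}$ is a mixture of the $W_{t^n}$, so the average error over
$W_q^{\otimes n}$ is at most $\epsilon$. Holevo's bound and Fano's inequality
give
\[
F_n\ge(1-\epsilon)\log J-\log2-\zeta .
\]
Hence $C_s\le\liminf_nF_n/n$.

\step{ii) Achievability}

If $C=0$, a code with one index and one message suffices. Otherwise let $0<R<C$
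and $n':=\lceil(\log n)^3\rceil$. For large $n$ we have $n^3\le e^{n'R}$. Thus
Theorem \ref{direct} provides an $(n',n^3)$ code and an
$(n-n',\lfloor e^{(n-n')R}\rfloor)$ code. Use the former as the first part, and
the latter as the second part for every index $i$.

The error of this two-part code is at most the sum of the two errors. For every
state sequence, the eavesdropper's ensemble for the pair $(i,j)$ is the product
of the ensembles for $i$ and for $j$. So the leakage is at most the sum of the
two leakages. Both sums tend to zero, and the rate tends to $R$. Hence
$C\le C_s^{\mathrm{strong}}$.
\end{proof}

\section{Further Remarks on the Code Concepts}\label{notes}

\begin{remark}
The code of Theorem \ref{direct} has no public part. Its tail is not a code word
of a separate code, and the receiver decodes no index from it. Every code word
has its own random tail, and (\ref{secure}) concerns the eavesdropper's entire
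output, head and tail together. The pair $(g,l)$ is the private randomness of
the stochastic encoder. It is not shared in advance, and as in Definitions
\ref{code} and \ref{strong} no secrecy is claimed for it.
\end{remark}

\begin{remark}
In \cite{BCDN3} the second part needs the index in order to withstand the
jammer. Here it does not. The first part is present only to meet Definition
\ref{strong}, and its index remains available as a secret key.
\end{remark}

\begin{remark}
The bound (\ref{reliable}) holds for each message, and the leakage bound in step
v) holds for each distribution of the messages. So under the assumptions of
Theorem \ref{capacity}, with stochastic encoders, $C_s$ does not change if we ask
for exponentially small maximal error and exponentially small leakage under all
message distributions. For classical channels, the equality of the capacities
under average error with strong secrecy and under maximal error with semantic
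security is shown in \cite{BCCG}.
\end{remark}

\end{document}
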